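# A direct proof of the moment reformulation of distributionally robust chance constrained geometric programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Lisser and Chen found an exact deterministic reformulation of geometric programs with distributionally robust individual chance constraints, when each coefficient vector has its mean in an ellipsoid and its covariance bounded by a multiple of the matrix defining that ellipsoid. We give a short, self-contained proof of this theorem. One Cauchy–Schwarz estimate for a conditional mean, together with a case of equality, yields both the objective and the constraints. The versions with joint chance constraints follow for mutually independent rows and for rows with unrestricted dependence. The argument also applies to individual chance constraints with known positive mean and nonnegative support, with or without an upper bound on the covariance.

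**Keywords:** Geometric programming; Distributionally robust chance constraints; Moment uncertainty; Conditional expectation

## 1 Introduction

In a geometric program, the objective and the constraint functions are weighted sums of monomials. Given real exponents $a^k_{ij}$, we collect the monomials of row $k$ in the vector
$$
w^k=w^k(t)=\Big(\prod_{j=1}^M t_j^{a^k_{ij}}\Big)_{i=1,\dots,I_k},\qquad k=0,\dots,K .
$$
With coefficient vectors $c^k\in\mathbb R^{I_k}$, the program reads
$$
(GP)\qquad \min_{t\in\mathbb R^M_{++}}\ (c^0)^\top w^0\quad\text{s.t.}\quad (c^k)^\top w^k\le 1,\quad k=1,\dots,K .
$$

**Example:** To design a box of largest volume with limited wall and floor areas, one minimizes $(t_1t_2t_3)^{-1}$ subject to $2(t_1t_2+t_1t_3)/A_{\rm wall}\le1$ and $t_2t_3/A_{\rm flr}\le 1$ (Boyd et al., 2007). Uncertainty about the two areas affects only the coefficients.

Suppose that the exponents are deterministic and that the distribution of $c^k$ is only known to lie in an uncertainty set $\mathcal F_k$. For tolerances $\epsilon_k\in(0,1)$, Liu et al. (2022) consider the problem with individual chance constraints
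$$
\begin{aligned}
(IRGP)\qquad \min_{t\in\mathbb R^M_{++}}\ &\sup_{F_0\in\mathcal F_0}\mathbb E_{F_0}\big[(c^0)^\top w^0\big]\\
\text{s.t. }\ &\inf_{F_k\in\mathcal F_k}\mathbb P_{F_k}\big((c^k)^\top w^k\le1\big)\ge1-\epsilon_k,\quad k=1,\dots,K .
\end{aligned}
$$
Their problem $(JRGP)$ has the same objective and the joint chance constraint
$$
\inf_{F\in\mathcal F}\mathbb P_F\big((c^k)^\top w^k\le1,\ k=1,\dots,K\big)\ge1-\epsilon, \tag{1}
$$
where $\epsilon\in(0,1)$ and $\mathcal F$ is a set of distributions of $(c^1,\dots,c^K)$.

We call two programs *equivalent* if they have the same feasible values of $t$ and the same objective function of $t$. The next section describes how equivalent deterministic programs have been derived so far.

## 2 Literature review

For a linear chance constraint with known mean and covariance, El Ghaoui et al. (2003) and Calafiore and El Ghaoui (2006) obtained a second order cone reformulation. It can be derived from duality for moment problems or from the sharp Chebyshev inequality of Marshall and Olkin (1960). Delage and Ye (2010) proposed uncertainty sets in which the moments also vary. Such sets are commonly treated in two layers, by solving the problem for fixed moments and then optimizing over the moments; see Nguyen et al. (2021). This derivation is short once the formula for fixed moments is quoted, but that formula contains all of the probabilistic work.

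The main reformulation of Liu et al. (2022) is their Theorem 1. (We use the numbering of their preprint of July 2019.) Its proof passes to one dimension by a projection theorem of the type established by Popescu (2007). It then evaluates the worst-case probability by the sharp one-sided Chebyshev inequality, minimizes a ratio over the moments with a Lagrange multiplier, and solves the resulting inequality. Zhang et al. (2018) treat the closely related original set of Delage and Ye in the same order, with an elementary proof of the projection step. Their argument is the closest complete proof known to us, and the direction along which we place our extremal distributions appears in their Lemma 3.1. Valli et al. (2026) quote the theorem of Liu et al. in their recent study of joint constraints.

The ingredients that we use are classical. Bounds on a conditional mean in terms of the variance were studied by Mallows and Richter (1969), and taking the covariance with an indicator is a standard way to prove Cantelli's inequality. Conditional means also underlie the agreement of worst-case Value-at-Risk and Conditional Value-at-Risk (Zymler et al., 2013; see also Pesenti et al., 2025) and the reduction of convex moment problems to a few atoms (Han et al., 2015).

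In this paper, we apply these ingredients directly to the whole uncertainty set. We fix the probability of an event and bound the mean of the row on that event. The uncertain mean and the uncertain covariance contribute additively to this bound, and one explicit distribution attains both contributions. This removes the projection theorem, the formula for the worst-case probability with its case distinction, the fractional program over the moments and the final inversion. The objective corresponds to an event of probability one, and zero variance needs no separate treatment. Section 3 contains this proof, and Section 4 adapts it to nonnegative support.

## 3 Uncertainty sets with bounds on the first two moments

### 3.1 Individual chance constraints case

**Assumption 1.** For $k=0,\dots,K$, let $\mu^k\in\mathbb R^{I_k}$, let $\pi^k_1,\pi^k_2\ge0$, and let $\Gamma^k$ be positive semidefinite with positive semidefinite square root $L_k$. The uncertainty set is
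$$
\mathcal F_k=\Big\{F_k\ \Big|\ \mathbb E_{F_k}[c^k]=\mu^k+L_kz\ \text{ for some } \|z\|^2\le\pi_1^k,\quad \operatorname{Cov}_{F_k}[c^k]\preceq\pi^k_2\Gamma^k\Big\}.
$$

Here $\|\cdot\|$ is the Euclidean norm and $\preceq$ is the semidefinite order. For invertible $\Gamma^k$, the condition on the mean is the one written by Liu et al.,
$$
(\mathbb E_{F_k}[c^k]-\mu^k)^\top(\Gamma^k)^{-1}(\mathbb E_{F_k}[c^k]-\mu^k)\le\pi^k_1 .
$$
For singular $\Gamma^k$, it is the usual interpretation of this inequality as a degenerate ellipsoid. Their further hypotheses $\mu^k\ge0$ and $\pi_2^k\ge1$ will not be needed.

For $p\in(0,1]$, define
$$
\varphi_k(t,p)=(\mu^k)^\top w^k+\Big(\sqrt{\pi_1^k}+\sqrt{\pi_2^k}\sqrt{\frac{1-p}{p}}\Big)\sqrt{(w^k)^\top\Gamma^kw^k}.
$$
This function is continuous and nonincreasing in $p$.

**Theorem 1** (Liu et al., 2022, Theorem 1)**.** *Under Assumption 1, $(IRGP)$ is equivalent to*
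$$
(IRGP_1)\qquad\min_{t\in\mathbb R^M_{++}}\ \varphi_0(t,1)\quad\text{s.t.}\quad\varphi_k(t,\epsilon_k)\le1,\quad k=1,\dots,K .
$$

**Proof.** Fix $t$ and a row $k$, and omit both from the notation. Put $X=c^\top w$ and $s=\|Lw\|=\sqrt{w^\top\Gamma w}$. We verify two statements for each $p\in(0,1]$.

> **(A)** Under every $F\in\mathcal F$, every event $S$ of probability $p$ satisfies $\mathbb E[X\mid S]\le\varphi(p)$.
>
> **(B)** Under some $F\in\mathcal F$, we have $X=\varphi(p)$ with probability at least $p$.

For (A), Assumption 1 gives $\mathbb E[X]=\mu^\top w+z^\top Lw\le\mu^\top w+\sqrt{\pi_1}\,s$ and $\operatorname{Var}[X]\le\pi_2s^2$. Since $\operatorname{Var}[\mathbf 1_S]=p(1-p)$, the Cauchy–Schwarz inequality yields
$$
\mathbb E[X\mid S]=\mathbb E[X]+\frac{\operatorname{Cov}(X,\mathbf 1_S)}{p}
\le\mu^\top w+\sqrt{\pi_1}\,s+\frac{\sqrt{\pi_2}\,s\sqrt{p(1-p)}}{p}=\varphi(p). \tag{2}
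$$

For (B), write $Lw=su$ with $\|u\|=1$. Let $\eta$ be a Bernoulli variable with mean $p$, and set
$$
c=\mu+\Big(\sqrt{\pi_1}+\sqrt{\pi_2}\,\frac{\eta-p}{\sqrt{p(1-p)}}\Big)Lu ,
$$
where the fraction is taken to be $0$ if $p=1$. This vector has mean $\mu+\sqrt{\pi_1}Lu$ and covariance at most $\pi_2Luu^\top L\preceq\pi_2\Gamma$, so its distribution lies in $\mathcal F$. As $u^\top Lw=s$, we have $X=\varphi(p)$ whenever $\eta=1$.

At $p=1$, statements (A) and (B) give $\sup_{F\in\mathcal F}\mathbb E_F[X]=\varphi(1)$, which settles the objective. For a constraint with tolerance $\epsilon$, we have
$$
\exists F\in\mathcal F:\ \mathbb P_F(X>1)>\epsilon
\quad\Longleftrightarrow\quad
\exists p\in(\epsilon,1]:\ \varphi(p)>1
\quad\Longleftrightarrow\quad
\varphi(\epsilon)>1. \tag{3}
$$
In the first equivalence, the forward implication is (A) with $S=\{X>1\}$, and the backward implication is (B). The second equivalence holds because $\varphi(p)\uparrow\varphi(\epsilon)$ as $p\downarrow\epsilon$. Negating (3) shows that the chance constraint holds exactly when $\varphi(\epsilon)\le1$. $\square$

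The substitution $r_j=\log t_j$ turns $(IRGP_1)$ into problem $(IRGP_{1s})$ of Liu et al. They observe that this problem is convex when all entries of the $\mu^k$ and $\Gamma^k$ are nonnegative.

**Remark 1.** The proof applies to every real vector $w$. Moreover, (3) remains valid at $\epsilon=0$, by the same argument, if we set
$$
\varphi_k(t,0)=\lim_{p\downarrow0}\varphi_k(t,p)\in\mathbb R\cup\{+\infty\}.
$$
We use this convention below.

### 3.2 Joint chance constraints case

**Assumption 2.** The sets $\mathcal F_0,\dots,\mathcal F_K$ are those of Assumption 1, and $\mathcal F$ consists of either

(i) all product distributions $F_1\times\dots\times F_K$ with $F_k\in\mathcal F_k$, or

(ii) all distributions whose $k$th row marginal belongs to $\mathcal F_k$ for $k=1,\dots,K$.

Case (i) of the next result is Theorem 2 of Liu et al. Case (ii) is stated by Valli et al. (2026), who attribute it to the journal version of the same paper.

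**Theorem 2.** *Under Assumption 2(i), $(JRGP)$ is equivalent to*
$$
\begin{aligned}
(JRGP_1)\qquad\min_{t\in\mathbb R^M_{++},\ y\in(0,1]^K}\ &\varphi_0(t,1)\\
\text{s.t. }\ &\varphi_k(t,1-y_k)\le1,\quad k=1,\dots,K,\\
&\textstyle\prod_{k=1}^Ky_k\ge1-\epsilon .
\end{aligned}
$$
*Under Assumption 2(ii), the same holds with the last constraint replaced by $\sum_{k=1}^Ky_k\ge K-\epsilon$.*

**Proof.** The objective was computed in Theorem 1. Fix $t$, and let $S_k=\{(c^k)^\top w^k>1\}$ and $q_k=\sup_{F_k\in\mathcal F_k}\mathbb P_{F_k}(S_k)$. By (3) and Remark 1, for $y_k\in(0,1]$,
$$
\varphi_k(t,1-y_k)\le1\quad\Longleftrightarrow\quad y_k\le1-q_k. \tag{4}
$$

In case (i), the row distributions are chosen separately and the rows are independent. Hence (1) reads $\prod_k(1-q_k)\ge1-\epsilon$.

In case (ii), fix the marginals and put $p_k=\mathbb P_{F_k}(S_k)$. Then $\mathbb P(\bigcup_kS_k)\le\min\{1,\sum_kp_k\}$. To attain equality, lay arcs of lengths $p_1,\dots,p_K$ end to end on a circle of length one, and pick a uniform point. Draw $c^k$ from $F_k$ conditioned on $S_k$ if the point lies in the $k$th arc, and conditioned on the complement of $S_k$ otherwise. Taking the supremum over the marginals and using $\epsilon<1$, we see that (1) reads $\sum_k(1-q_k)\ge K-\epsilon$.

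In either case, if (1) holds, then every $1-q_k$ is positive, and $y_k=1-q_k$ is feasible by (4). Conversely, a feasible $y$ satisfies $y_k\le1-q_k$ for all $k$, which implies (1). $\square$

**Remark 2.** The preprint of Liu et al. describes the rows as pairwise independent. Its proof uses the product formula, so we have read the hypothesis as (i). Pairwise independence alone would not suffice.

To see this, take three scalar rows with $w^k=1$, $\mu^k=3/4$, $\Gamma^k=9/16$, $\pi^k_1=0$ and $\pi_2^k=1$. Then $y_k=1/10$ is feasible in $(JRGP_1)$ for $1-\epsilon=10^{-3}$. Let $\eta_1,\eta_2$ be independent fair bits and let $\eta_3=\mathbf 1_{\{\eta_1=\eta_2\}}$. The coefficients $c^k=\frac32\eta_k$ are pairwise independent and have the prescribed moments, but at least one of them always exceeds $1$.

## 4 Uncertainty sets with known mean and nonnegative support

The equivalences (3) use only (A), (B) and the monotone convergence of $\varphi(p)$ to $\varphi(\epsilon)$ as $p\downarrow\epsilon$. We now apply them to $(IRGP)$ under the uncertainty sets of Theorems 7 and 9 of Liu et al., and obtain simpler equivalent programs. The mean is known in both cases, so the objective is $(\mu^0)^\top w^0$. In the proofs we again fix $t$ and a row, and write $X=c^\top w$.

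### 4.1 Case with first order moment

**Assumption 3.** For $k=0,\dots,K$, we have $\mu^k>0$ and
$$
\mathcal F_k=\{F_k\mid\mathbb E_{F_k}[c^k]=\mu^k,\ \mathbb P_{F_k}(c^k\ge0)=1\}.
$$

**Theorem 3.** *Under Assumption 3, $(IRGP)$ is equivalent to the geometric program*
$$
\min_{t\in\mathbb R^M_{++}}\ (\mu^0)^\top w^0\quad\text{s.t.}\quad(\mu^k)^\top w^k\le\epsilon_k,\quad k=1,\dots,K .
$$

**Proof.** Take $\varphi(p)=\mu^\top w/p$. Statement (A) holds because $X\ge0$. For (B), take $c=\eta\mu/p$, with $\eta$ Bernoulli of mean $p$. The result follows from (3), which here is Markov's inequality together with its sharpness. $\square$

### 4.2 Case with first order moment and a covariance bound

**Assumption 4.** For $k=0,\dots,K$, we have $\mu^k>0$, $\Gamma^k\succeq0$, $L_k=(\Gamma^k)^{1/2}$ and
$$
\mathcal F_k=\{F_k\mid\mathbb E_{F_k}[c^k]=\mu^k,\ \operatorname{Cov}_{F_k}[c^k]\preceq\Gamma^k,\ \mathbb P_{F_k}(c^k\ge0)=1\}.
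$$

Write $\kappa_p=\sqrt{(1-p)/p}$.

**Theorem 4.** *Under Assumption 4, $(IRGP)$ is equivalent to the following program, with auxiliary variables $v^k,\alpha^k\in\mathbb R^{I_k}$:*
$$
\begin{aligned}
\min_{t\in\mathbb R^M_{++},\,v,\,\alpha}\ &(\mu^0)^\top w^0(t)\\
\text{s.t. }\ &(\mu^k)^\top\big(v^k+\kappa_{\epsilon_k}^2\alpha^k\big)+\kappa_{\epsilon_k}\|L_k(v^k-\alpha^k)\|\le1,&&k=1,\dots,K,\\
&w^k(t)\le v^k,\quad\alpha^k\ge0,&&k=1,\dots,K .
\end{aligned}
$$
*This program is convex in $(r,v,\alpha)$, where $r_j=\log t_j$.*

**Proof.** For $p\in(0,1]$, define
$$
D(p)=\{Lz\mid\|z\|\le\kappa_p,\ -\mu\le Lz\le\kappa_p^2\mu\},\qquad
\varphi(p)=\mu^\top w+\max_{d\in D(p)}d^\top w .
$$
The maximum exists because $D(p)$ is compact and contains $0$.

For (A), let $S$ have probability $p$ and put $d=\mathbb E[c\mid S]-\mu$. From $0\le\mathbb E[c\mathbf 1_S]\le\mu$ we get $-\mu\le d\le\kappa_p^2\mu$. Inequality (2), with $\pi_1=0$, $\pi_2=1$ and an arbitrary vector $h$ in place of $w$, gives $d^\top h\le\kappa_p\|Lh\|$. The right-hand side is the support function of the compact convex set $\{Lz\mid\|z\|\le\kappa_p\}$, so $d$ belongs to this set. Thus $d\in D(p)$, which proves (A).

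For (B), take $c=\mu$ if $p=1$. If $p<1$, choose a maximizer $d=Lz\in D(p)$ with $\|z\|\le\kappa_p$. Let $c$ equal $\mu+d$ with probability $p$, and $\mu-d/\kappa_p^2$ with probability $1-p$. Both values are nonnegative, the mean is $\mu$, and the covariance is $Lzz^\top L/\kappa_p^2\preceq\Gamma$. At the first value, $X=\varphi(p)$.

The sets $D(p)$ shrink as $p$ grows, and
$$
(\kappa_p/\kappa_\epsilon)^2D(\epsilon)\subseteq D(p)\subseteq D(\epsilon)\qquad\text{for } \epsilon\le p\le 1 .
$$
Hence $\varphi(p)\uparrow\varphi(\epsilon)$ as $p\downarrow\epsilon$. By (3), the chance constraint is equivalent to $\varphi(\epsilon)\le1$.

It remains to write $\varphi(\epsilon)$ as a minimum. We use finite-dimensional Lagrange duality: if a linear function is maximized over a compact convex set subject to finitely many affine inequalities, and some point of the set satisfies them all strictly, then the Lagrange dual has the same value and attains it (Rockafellar, 1970, Section 28). The point $z=0$ is strictly feasible because $\mu>0$ and $\kappa_\epsilon>0$. Therefore
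$$
\begin{aligned}
\varphi(\epsilon)&=\mu^\top w+\min_{\alpha,\beta\ge0}\ \max_{\|z\|\le\kappa_\epsilon}\Big\{w^\top Lz+\alpha^\top(\kappa_\epsilon^2\mu-Lz)+\beta^\top(\mu+Lz)\Big\}\\
&=\min_{\alpha\ge0,\ v\ge w}\Big\{\mu^\top(v+\kappa_\epsilon^2\alpha)+\kappa_\epsilon\|L(v-\alpha)\|\Big\},
\end{aligned}
$$
where $v=w+\beta$. This proves the equivalence.

Finally, each $w^k_i=\exp(\sum_ja^k_{ij}r_j)$ is convex in $r$, the weights $\mu^0_i$ are positive, and the constraints not involving $r$ are linear or second order cone constraints. The program is therefore convex. $\square$

Under Assumption 4, Liu et al. arrive at $2^K$ subproblems with copositive constraints. Theorem 4 replaces them by one program with exponential and second order cone constraints, with no sign condition on the entries of $\Gamma^k$. This is in line with the general results on single chance constraints under convex moment conditions of Hanasusanto et al. (2015) and Xie and Ahmed (2018). The proof relies on the covariance being only bounded from above, and it does not cover a prescribed covariance combined with nonnegative support.

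## Conclusion

The moment reformulation of Liu, Lisser and Chen follows from the conditional mean bound (2) and a two-point distribution that attains it. The value of the bound at probability one is the worst-case objective, and its value at the tolerance gives the deterministic constraint. The same reasoning covers joint constraints with mutually independent or arbitrarily dependent rows, and individual constraints under the two uncertainty sets with nonnegative support in Section 4.
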